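# STATIC-SOURCE RECURRENT ATTENTION: ONE PROTOCOL FOR BOTH COMMUNICATION BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a simpler proof of the static-source communication law of Anonymous (2026). The law has two terms: one proportional to the number $Q$ of input-attention rows, and one independent of time and memory. Its original proof uses a separate protocol for each. We show that one protocol gives both, because two parties who remember earlier responses never evaluate a query twice. With $J$ kernels, $P$-bit scalars, and query and value dimensions $d_k,d_v$, the cost is at most $2(d_v+2)P\min\{Q,J2^{d_kP}\}$ bits. This removes the response tables from the proof and lowers the exponent from $(d_k+2)P$ to $d_kP$. The new bound is optimal up to an absolute constant when arbitrary local operations are allowed.

## 1 INTRODUCTION

A recurrent network that attends to an unchanging input may compute for as long as it likes. At finite precision, however, it can put only finitely many different questions to that input. How much can it learn from them?

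The main theorem of Anonymous (2026, Theorem 1), hereafter the *source paper*, answers in terms of deterministic communication complexity. If such a network computes $f(x,y)$ with at most $Q$ input-attention rows, then for an absolute constant $C$,

$$\mathrm D(f)\le C\min\Big\{(d_v+1)PQ,\ J(d_v+1)P\,2^{(d_k+2)P}\Big\}.\tag{1}$$

We derive (1) from two facts. One row can be evaluated with $2(d_v+2)P$ bits of communication, and a repeated row needs none.

### 1.1 CORRESPONDENCE WITH THE ORIGINAL PROOF

The source paper obtains the first term of (1) by simulating every row interactively. For the second term it builds another protocol, in which Alice tabulates her partial maxima, denominators, and outputs in advance. She does not yet know the global maximum or denominator, so her tables range over all possible values of both. The proof then counts the entries of the three tables and verifies that Bob can reconstruct any row from them.

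We keep the interactive simulation and let the parties store its answers. The second protocol is then unnecessary: both terms come from counting the distinct queries in a run. The factor $2^{2P}$, which paid for the unknown maximum and denominator, also disappears. We make no additional assumption, and the proof of the law uses no outside result.

### 1.2 RELATED WORK

**Communication protocols for attention.** Exchanging partial softmax sums is an established technique (Sanford et al., 2023). Bhattamishra et al. (2024) exchange the maximum score first, and Peng et al. (2024) repeat an exchange at each chain-of-thought step. Xie et al. (2026, Lemma 1) treat looped Transformers with frozen keys and values, using order-independent sums, at a cost proportional to the number of loops. Our exchange for a single row, including its handling of rounding order, is that of the source paper. We prove its correctness in full.

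**Finite query sets and memoization.** The observation that a finite query set limits input access regardless of running time is also from the source paper. Nowak et al. (2026) use a related finiteness argument, describing a causal attention head by accumulators indexed by all possible queries. Storing function values is memoization (Michie, 1968). It is folklore that a decision tree need not repeat a query, and converting a query algorithm into a protocol one query at a time is standard (see, e.g., Buhrman et al., 1998). Our contribution is to notice that these devices replace the table argument for (1) and give the optimal bound.

**Matching constructions.** Chakrabarti et al. (2026) use equality testing to match communication bounds for one-layer quantized Transformers. Our tightness example uses the same task in a more permissive model.

## 2 MODEL AND RESOURCE ACCOUNTING

We use the lower-bound model of the source paper. The input $u_1\cdots u_n$ consists of a prefix $x$, held by Alice, and the remaining suffix $y$, held by Bob. Everything else is public. We write $\mathrm D(f)$ for the least worst-case number of bits exchanged by a deterministic protocol after which both parties know $f(x,y)$.

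All scalars, including partial accumulators, lie in a set $\mathbb F$ with $|\mathbb F|\le2^P$. Each of $J$ kernels assigns to position $i$ a key and a value $v_i\in\mathbb F^{d_v}$. These depend only on $u_i$ and public data, and they never change. A *call* is a pair $(j,q)\in[J]\times\mathbb F^{d_k}$ naming a kernel and a query. As in the source paper, any adjustable mask, bias, temperature, or projection is encoded in $q$.

**Numerical semantics.** A call gives position $i$ a score $\ell_i\in\mathbb F$, computed from the call and the key at $i$. Its *row* computes

$$
\begin{aligned}
z&=\max_i\ell_i,\\
D&=\bigoplus_i a_i, &&\text{where } a_i=E(\mathrm{RN}(\ell_i-z)),\\
o_r&=\bigoplus_i\mathrm{RN}\big(\mathrm{RN}(a_i/D)\,v_{i,r}\big), &&1\le r\le d_v,
\end{aligned}\tag{2}
$$

and returns the *response* $(o_1,\dots,o_{d_v})$. The score map, the rounding $\mathrm{RN}$, and the exponential $E$ are arbitrary deterministic operations. The rounded sum $\bigoplus$ has one of two forms:

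- an *ordered fold*, which adds the terms from left to right, starting at zero;
- a *root-aligned tree*, a prescribed binary tree whose two root subtrees cover $x$ and $y$.

Rounded addition need not be associative. A kernel may mask out a fixed public set of positions. Executions are assumed to be numerically well defined.

**Programs and resources.** We call the rest of the network its *controller*. This includes the mutable slots, attention among them, feed-forward layers, and the halting test. We use only that the controller is deterministic, starts in an input-independent state, and sees the input solely through responses.

Let $Q$ bound the number of calls in a run, counting repetitions. Consider a network with $s$ slots of width $d$, $L$ sublayers per round, $H$ heads per sublayer, and $T$ rounds. It has $Q\le LHsT$ and mutable memory $M=\Theta(sdP)$.

## 3 A COMMUNICATION LAW FOR DISTINCT CALLS

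**Theorem 1 (Static-source communication law).** *Suppose a deterministic program halts on every input and computes $f(x,y)$ with at most $Q$ calls, using ordered folds or root-aligned trees. Then*

$$\mathrm D(f)\le 2(d_v+2)P\,\min\big\{Q,\ J2^{d_kP}\big\}.\tag{3}$$

*No bound on mutable memory is required, and the second term requires no bound on time or on $Q$.*

Since $d_v+2\le2(d_v+1)$, this implies (1) with $C=4$. Appendix A gives the complete proof.

**Corollary 2 (Disjointness resources).** *For $x,y\in\{0,1\}^N$, let $\mathrm{DISJ}_N(x,y)$ indicate that no coordinate has $x_i=y_i=1$. Fix positive $d,H,L,J,d_k,d_v$. Every program computing $\mathrm{DISJ}_N$ has*

$$TM=\Omega(N),\qquad P\ge\frac{\log_2N-\log_2\log_2N-O(1)}{d_k}.\tag{4}$$

The corresponding precision bound in the source paper has denominator $d_k+2$.

### 3.1 BOUNDED ERROR

The source paper calls a randomized program *seedwise-static* if fixing an input-independent seed, containing all its randomness, leaves a deterministic program of the kind in Section 2. The program must halt, within the same resource bounds, for every seed. Let $\mathsf R^{\rm pub}_\varepsilon$ denote public-coin communication complexity with worst-case error at most $\varepsilon$.

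**Corollary 3 (Randomized programs).** *If a seedwise-static program computes $f$ with worst-case error at most $\varepsilon$, then (3) holds with $\mathsf R^{\rm pub}_\varepsilon(f)$ in place of $\mathrm D(f)$. For $f=\mathrm{DISJ}_N$ and fixed $\varepsilon<1/2$, the bounds (4) hold with constants that also depend on $\varepsilon$.*

Appendix B proves both corollaries and explains the relation to one-way communication.

## 4 A MATCHING CONSTRUCTION

**Proposition 4 (Tightness).** *For all integers $J,d_k,d_v\ge1$ and $P,Q\ge2$, some program with these parameters computes a Boolean function $f$ satisfying*

$$\mathrm D(f)\ge\tfrac13\,d_vP\,\min\big\{Q,\ J2^{d_kP}\big\}.$$

*Moreover, for $P\ge2$, some program computes $\mathrm{DISJ}_N$ whenever $J2^{d_kP}\ge2N$.*

Thus (3) is optimal within a factor of 18, and the coefficient $1/d_k$ in (4) cannot be increased. The construction, given in Appendix C, scores positions by an equality test, as the model permits. We do not claim tightness when scores are restricted to dot products.

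## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Section 2 and Appendix A suffice to verify the main theorem. Appendices B and C contain only consequences and tightness. The source paper's Turing-machine compiler is a separate result and is not treated here.

## REFERENCES

Anonymous. Static-source recurrent attention: Time, memory, and precision. Submission to ICLR 2027, 2026.

Satwik Bhattamishra, Michael Hahn, Phil Blunsom, and Varun Kanade. Separations in the representational capabilities of transformers and recurrent architectures. In *Advances in Neural Information Processing Systems*, volume 37, 2024. arXiv:2406.09347.

Harry Buhrman, Richard Cleve, and Avi Wigderson. Quantum vs. classical communication and computation. In *Proceedings of the 30th ACM Symposium on Theory of Computing*, pp. 63–68, 1998.

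Sayak Chakrabarti, Toniann Pitassi, and Josh Alman. Every bit counts: A theoretical study of precision–expressivity tradeoffs in quantized transformers. arXiv:2602.02707, 2026. Also titled *Complexity-theoretic tradeoffs between precision and expressivity in transformers*.

Bala Kalyanasundaram and Georg Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5(4):545–557, 1992.

Eyal Kushilevitz and Noam Nisan. *Communication Complexity*. Cambridge University Press, 1997.

Donald Michie. "Memo" functions and machine learning. *Nature*, 218:19–22, 1968.

Franz Nowak, Ryan Cotterell, and Reda Boumasmoud. A compositional theory of causally masked transformers. arXiv:2607.26988, 2026.

Binghui Peng, Srini Narayanan, and Christos Papadimitriou. On limitations of the transformer architecture. arXiv:2402.08164, 2024.

Alexander A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2):385–390, 1992.

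Clayton Sanford, Daniel Hsu, and Matus Telgarsky. Representational strengths and limitations of transformers. In *Advances in Neural Information Processing Systems*, volume 36, 2023. arXiv:2306.02896.

Qizhuo Xie, Fang Niu, Jiaxuan He, Hui Qiu, Qi Zheng, Xiangyu Wu, Bin Chong, and Tieke He. Expressivity gains and frozen-KV bottlenecks in looped transformers. arXiv:2612.12433, 2026.

## A PROOF OF THE COMMUNICATION LAW

**Theorem 1 (restated).** *If a deterministic program computes $f$ with at most $Q$ calls, then $\mathrm D(f)\le2(d_v+2)P\min\{Q,J2^{d_kP}\}$.*

*Proof.* **One row costs at most $2(d_v+2)P$ bits.** Suppose both parties know the call. They compute the $d_v+2$ scalars $z,D,o_1,\dots,o_{d_v}$ in that order. By (2), each is a maximum or rounded sum whose $i$th term is determined by $u_i$, the call, and the scalars already computed. Each party therefore knows the terms in its own block.

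Alice reduces her terms and sends the $P$-bit result, or nothing if her whole block is masked. Bob completes the reduction and returns the $P$-bit answer. For a maximum or a fold, he continues from her value. For a tree, he combines her value with that of his own subtree at the root. These are the operations prescribed by (2), applied to the same operands, so both parties obtain the exact scalar.

**A repeated row costs nothing.** Each party runs a copy of the controller and keeps a list of past calls and their responses. When the controller makes a new call, they evaluate its row as above and record the response. When it repeats a call, they use the recorded response, which is still correct because the keys and values have not changed.

By induction on the steps of the run, both parties hold the true controller state and the same list. Hence they agree on when to communicate and when to stop, and both output $f(x,y)$. They evaluate one row per distinct call. There are at most $Q$ distinct calls, and also at most $|[J]\times\mathbb F^{d_k}|\le J2^{d_kP}$. ∎

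## B DISJOINTNESS AND RANDOMIZED PROGRAMS

We use the standard fooling-set argument (Kushilevitz & Nisan, 1997). If $(x,y)$ and $(x',y')$ produce the same transcript, then induction on the messages shows that $(x,y')$ and $(x',y)$ produce it too, with the same output. A protocol of cost $c$ has at most $2^c$ transcripts.

*Proof of Corollary 2.* Identify bit strings with sets. The $2^N$ pairs $(x,\bar x)$ are all accepted. If $(x,\bar x)$ and $(x',\bar x')$ share a transcript, both crossed pairs are accepted, so $x\subseteq x'\subseteq x$. The transcripts are therefore distinct, and $\mathrm D(\mathrm{DISJ}_N)\ge N$.

The first term of (3) gives $N=O(PQ)=O(PsT)=O(TM)$. The second gives
$$d_kP+\log_2P\ge\log_2N-\log_2\big(2J(d_v+2)\big).$$
If $P\ge\log_2N$, the precision bound is immediate. Otherwise, substitute $\log_2P<\log_2\log_2N$. ∎

*Proof of Corollary 3.* The parties draw the seed from public coins and run the protocol of Appendix A on the resulting deterministic program. They reproduce its output for every input and seed, so the error probability is unchanged.

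For every fixed $\varepsilon<1/2$, we have $\mathsf R^{\rm pub}_\varepsilon(\mathrm{DISJ}_N)=\Omega_\varepsilon(N)$ (Kalyanasundaram & Schnitger, 1992; Razborov, 1992). The calculation for Corollary 2 now gives (4). ∎

**One-way communication.** The law (1) concerns interactive protocols. The source paper also proves a one-way bound, which it uses for its average-case theorem. That bound can be read off from the row exchange above.

Given $x$ and the seed, Alice's first message depends only on $(j,q)$, her second on $(j,q,z)$, and her last $d_v$ on $(j,q,z,D)$. She can send these messages for all arguments in advance, filling undefined entries arbitrarily, in at most
$$JP\big(2^{d_kP}+2^{(d_k+1)P}+d_v2^{(d_k+2)P}\big)$$
bits. Bob then runs the protocol alone. This list is the source paper's response table, and we claim no improvement to the one-way bound.

## C PROOF OF TIGHTNESS

*Proof of Proposition 4.* Put $K=\min\{Q,J2^{d_kP}\}\ge2$ and $m=\lfloor K/2\rfloor\ge K/3$. Take $\mathbb F=\{-1,0,\dots,2^P-2\}$, let $\mathrm{RN}$ round to a nearest element, and set $E(t)=\mathrm{RN}(e^t)$. Then $E(0)=1$ and $E(-1)=0$.

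Each party holds $m$ symbols from $\mathbb F^{d_v}$. Give the $2m$ positions distinct public addresses $(j_i,q_i)\in[J]\times\mathbb F^{d_k}$. Position $i$ is unmasked only in kernel $j_i$, where it has key $q_i$ and value $u_i$. Its score is $0$ if the query equals its key, and $-1$ otherwise.

On the call $(j_i,q_i)$, we have $z=0$ and $a_i=1$, while every other exponential is zero. Under either summation order, $D=1$ and the response is $u_i$. The controller can thus read the whole input in $2m\le Q$ calls. Let it accept exactly when $x=y$. The $2^{md_vP}$ pairs $(x,x)$ need distinct transcripts, so
$$\mathrm D(f)\ge md_vP\ge\tfrac13\,d_vPK.$$

If $J2^{d_kP}\ge2N$, the same construction assigns distinct addresses to $2N$ input bits, each stored in the first value coordinate. The controller reads them all and evaluates $\mathrm{DISJ}_N$. ∎
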